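# HOW MANY TIMES MUST A CONFIGURATION BE TRIALED? MINIMAX RATES FOR BAYESIAN OPTIMIZATION WITH EARLY TERMINATION AND LIMITED RETRIALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When Bayesian optimization tunes a parallel training job, each query is a trial that is costly to launch and can be stopped at any step. This suggests trialing each configuration once and letting early termination decide how long the trial lasts. We determine what such a restriction costs. For Matérn-$\nu$ objectives on at most $K$ configurations in $[0,1]^d$, with $T$ steps and at most $r$ trials per configuration before a final run, the minimax regret is

$$T^{\frac{2^r}{2^{r+1}-1}}\;N^{\frac{(2^r-1-\nu/d)_+}{2^{r+1}-1}},\qquad N=\min\{K,\;T^{d/(2\nu+d)}\},$$

up to a factor $\log T$, and up to constants when $r=1$ and $\nu\ne d$. Hence $\lceil\log_2(1+\nu/d)\rceil$ trials per configuration are necessary and sufficient to attain the unrestricted Matérn exponent on every search space. Unlike the required number of batches, this number does not grow with $T$. For $r=1$, $\nu<d$ and long horizons, we also show that early termination improves the minimax regret by a factor of exactly $\Theta((\log K)^{1/3})$.

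## 1 INTRODUCTION

The speed of parallel neural network training depends on its *parallelism configuration* (PC). OPPA (Anonymous, 2027) searches a finite set of PCs by Bayesian optimization (BO) with a Matérn kernel. It launches a trial, reads a noisy throughput after each training step, and stops the trial if the running mean fails to beat the incumbent. The winning PC is then used for the rest of training.

One design choice in OPPA is not covered by its analysis. Its Algorithm 4 maximizes the acquisition function only over PCs that have *not yet been trialed*, and its Sec. H motivates early termination as a way to avoid launching a PC twice. Its regret theorem, however, is proved for an algorithm that may return to an input freely. On a continuum the difference is immaterial, since a nearby point can replace a used one. On a finite set, **ending a trial can mean never measuring that PC again**.

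We therefore ask: *how many times must an optimizer be allowed to trial the same PC, and can early termination replace the missing trials?*

We give nearly matching upper and lower bounds for every number of trials, smoothness, dimension and size of the search space (Thm. 4.1). The upper bound comes from COHORT (Sec. 4), which retrials each PC on a schedule set by the time of its first trial. The lower bound covers all policies, including those that terminate trials adaptively. Thm. 4.2 isolates the value of early termination. Sec. 5 discusses the consequences, and Secs. A–C contain the proofs.

## 2 BACKGROUND AND RELATED WORKS

**BO with Matérn kernels.** Without restrictions, the minimax regret is $T^{(\nu+d)/(2\nu+d)}$ up to logarithms (Scarlett et al., 2017; Li & Scarlett, 2022). See Ma & Scarlett (2026) for recent refinements. We use local polynomial approximation, as do Liu et al. (2021) and Lee & Javidi (2025).

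**Limited adaptivity.** Calandriello et al. (2022) bound the *total* number of switches by the information gain. Batched algorithms give a bound per PC, since a batch needs at most one trial of each PC. They reach the optimal rate with $O(\log\log T)$ batches, and no constant number of batches suffices, even with adaptive batch sizes (Li & Scarlett, 2022; Ma et al., 2026). We show that a constant number of trials per PC does suffice.

**Unstructured arms.** The closest results concern arms with no kernel. Farias & Madan (2011) study Bayesian bandits in which a discarded arm cannot be recalled. The exponent $2^r/(2^{r+1}-1)$ appears for batched bandits (Perchet et al., 2016; Gao et al., 2019), switching budgets (Simchi-Levi & Xu, 2019) and multi-pass streams (Agarwal et al., 2022; He et al., 2024). Wang (2023) obtains $\Theta(K^{1/3}T^{2/3})$ for a single pass, which is the $r=1$, $\nu\to0$ end of our formula. Sequential tests are known to remove a $\log K$ factor from one-pass selection (Falahatgar et al., 2020; Jin et al., 2021).

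We borrow the geometric schedules and threshold arguments of this literature, and our randomly chosen full trials adapt the randomized margin of Jin et al. (2021). To our knowledge, the way a cap on trials interacts with smoothness, including the transition at $\nu=(2^r-1)d$, has not been studied.

## 3 PROBLEM SETTING

Let $\mathcal P\subset[0,1]^d$ be a set of at most $K$ PCs. The throughput $f$ has norm at most $B$ in the reproducing kernel Hilbert space (RKHS) of a fixed Matérn-$\nu$ kernel. A step on $x$ returns $f(x)$ plus independent $\mathcal N(0,1)$ noise. Other noise levels follow by rescaling.

A policy knows $\mathcal P$, $T$, $B$ and the kernel, and it may randomize. It runs *trials*, each consisting of consecutive steps on one PC, and it may end a trial after any step. At any time it may start a *final run*, which uses one PC of its choice for all remaining steps. The policy has **cap $r$** if it trials each PC at most $r$ times, not counting the final run.

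We charge for every step, as in OPPA's Fig. 5b. With $f^*=\max_{\mathcal P}f$ and $\Delta(x)=f^*-f(x)$, define

$$R_r(K,T)=\sup_{|\mathcal P|\le K}\ \inf_{\text{policies with cap }r}\ \sup_{\|f\|\le B}\ \mathbb E\sum_{t=1}^T\Delta(x_t).$$

Let $R_r^{\rm fix}(K,T)$ be the same quantity for policies without early termination. These fix the length of each trial at launch, using all earlier data and staying within the remaining budget.

Throughout, $\alpha=\nu/d$ and $a=1/(2^r-1)$. The constants $c,C>0$ depend only on $r$, $d$, $B$ and the kernel.

Two features shape the problem.

**A.** The last trial of a contending PC must be accurate enough for the final decision. It is therefore long, and it is expensive if a much better PC is still undiscovered.

**B.** Since $\mathcal P$ is arbitrary, a contending PC may have no neighbor that can be measured in its place.

## 4 METHOD

COHORT takes an integer $I\ge0$ and works in phases $i=0,\dots,I$. Phase $i$ has resolution $\delta_i=2^{-\nu i}$. Put $\varepsilon=\delta_I$, $J=\lceil(\log_2K)/d\rceil$ and $L=\min\{I,J\}$.

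**Algorithm 1** COHORT

```
A_0 ← 𝒫;  θ ← −∞
for i = 0, ..., I do
    // Step ① (Sec. 4.1)
    Choose anchors of A_i in each level-i cell that meets A_i
    Enroll the anchors not enrolled before as cohort i
    // Step ② (Sec. 4.2)
    Run the sweeps scheduled for phase i, updating θ and the incumbent
    // Step ③ (Sec. 4.3)
    A_{i+1} ← PCs in A_i that satisfy (4)
end for
Start the final run on the incumbent
```

The algorithm halts as soon as $T$ steps have been used.

### 4.1 Selecting the PCs to Trial

For $i<J$, the *level-$i$ cells* are the nonempty parts into which the dyadic cubes of side $2^{-i}$ partition $\mathcal P$. For $i\ge J$ they are the singletons. The cells are nested, and there are at most $2^{di}$ of them at level $i$.

By Lemma A.1, there are constants $m,C_0$ with the following property. Every nonempty subset $A$ of a level-$i$ cell contains a nonempty set $S$ of at most $m$ *anchors*, with weights $|\lambda_z(x)|\le1$, such that

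$$\Big|f(x)-\sum_{z\in S}\lambda_z(x)f(z)\Big|\le C_0\delta_i\qquad\text{for all }x\in A.\tag{1}$$

The anchors and weights do not depend on $f$. Step ① applies this to the active PCs of each cell. Cohort $j$ thus has at most $m$ members per level-$j$ cell, and only cohorts $j\le L$ can be nonempty.

### 4.2 Trialing with Early Termination

A *sweep* of a cohort trials each of its active members once. For $0\le k\le r$, set

$$b_k=\frac{2^{r-k}-1}{2^r-1},\qquad n(j,k)=I-\lfloor(I-j)b_k\rfloor,\qquad \eta_{j,k}=\delta_{n(j,k)}.\tag{2}$$

Sweep $(j,1)$ takes place in phase $j$. For $2\le k\le r$, sweep $(j,k)$ takes place in phase $n(j,k-1)+1$, if that phase exists. The cap is therefore respected.

Sweep $(j,k)$ uses the accuracy $\eta=\eta_{j,k}$ and the lengths

$$q_{\min}=\lceil C_1w_{j,k}/\eta^2\rceil,\quad q_{\max}=(j+1)q_{\min},\quad w_{j,k}=1+I-n(j,k)+\min\{j,L-j\},\tag{3}$$

where $C_1=8(\nu+d)/\min\{1,\nu\}$. Let $\bar y_q$ be the mean of the first $q$ measurements of a trial. The sweep follows three rules.

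- Each member is independently declared a *pilot* with probability $1/(j+1)$. Pilots go first and run for $q_{\max}$ steps.
- Every other trial is terminated at the first $q\in[q_{\min},q_{\max})$ with $\bar y_q<\theta+3\eta$. If there is no such $q$, it runs for $q_{\max}$ steps.
- If a trial reaches $q_{\max}$ steps and $\bar y_{q_{\max}}-\eta>\theta$, its PC becomes the incumbent and $\theta\leftarrow\bar y_{q_{\max}}-\eta$.

The second rule is a variant of OPPA's. The pilots raise $\theta$ enough that most other trials end quickly.

### 4.3 Discarding PCs and Regret Guarantees

Let $\theta_i$ be the value of $\theta$ after the sweeps of phase $i$. For an enrolled $x\in A_i$, let $\mu_i(x)$ be the mean of its latest trial. For any other $x\in A_i$, let $\mu_i(x)=\sum_z\lambda_z(x)\mu_i(z)$, summing over the anchors of its cell. With $\kappa=C_0+m$, a PC $x$ in the level-$i$ cell $Q$ stays active if

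$$\mu_i(x)\ \ge\ \max\Big\{\theta_i,\ \max_{x'\in A_i\cap Q}\mu_i(x')\Big\}-2\kappa\delta_i.\tag{4}$$

**Theorem 4.1.** *Let $r\ge1$ and $N=\min\{K,T^{1/(1+2\alpha)}\}\ge r+2$. Define*

$$\Phi_r=T^{\frac{2^r}{2^{r+1}-1}}\,N^{\frac{(2^r-1-\alpha)_+}{2^{r+1}-1}}.$$

*Then $c\,\Phi_r\le R_r(K,T)\le C\,\Phi_r\log T$. If $\alpha\ne2^r-1$, the factor $\log T$ improves to $\sqrt{\log T}$. It can be removed altogether if*

1. *$r=1$ and $\nu\ne d$, or*
2. *$\alpha<2^r-1$ and $T\le K^{1+2\alpha}$.*

*COHORT attains these upper bounds with at most $CN$ trials in total.*

Letting $K$ grow gives the answer to our first question.

**Corollary 4.1.** *Up to a factor $O(\log T)$,*

$$\sup_K R_r(K,T)\asymp T^{\max\left\{\frac{\nu+d}{2\nu+d},\ \frac{2^r}{2^{r+1}-1}\right\}}.$$

*The unrestricted Matérn exponent is therefore attainable on every finite search space if and only if $r\ge\log_2(1+\nu/d)$.*

The next result measures the contribution of early termination.

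**Theorem 4.2.** *Let $\nu<d$, $K\ge3$ and $T\ge K^{1+2\alpha}\log K$. Up to constant factors,*

$$R_1(K,T)\asymp K^{\frac{1-\alpha}{3}}T^{\frac23},\qquad R_1^{\rm fix}(K,T)\asymp(\log K)^{\frac13}K^{\frac{1-\alpha}{3}}T^{\frac23}.$$

## 5 DISCUSSION

**Why the transition is at $\nu=(2^r-1)d$.** A member of cohort $j$ starts with a gap of order $\delta_j$. Its $k$-th trial costs roughly $\eta_{j,k-1}/\eta_{j,k}^2$ in regret. The schedule (2) makes each of these $r$ costs about $\varepsilon^{-1}(\delta_j/\varepsilon)^a$. The cohort has $O(2^{dj})$ members, so its total cost scales as $2^{j(d-a\nu)}$.

If $a\nu<d$, the many PCs enrolled last dominate, and the early ones are few enough to be measured generously. If $a\nu>d$, the first cohort dominates. In that case, up to logarithms, no search space is harder than one with $r+2$ points.

**The price of never retrialing.** The table compares cap 1 with what is achievable without a cap (Audibert & Bubeck, 2009; Li & Scarlett, 2022).

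| Regime | No cap (up to logarithms) | Cap 1 (up to constants) |
|---|---|---|
| $\nu<d$, $T\le K^{1+2\alpha}$ | $T^{(\nu+d)/(2\nu+d)}$ | $T^{(\nu+d)/(2\nu+d)}$ |
| $\nu<d$, $T\ge K^{1+2\alpha}$ | $\sqrt{KT}$ | $K^{(d-\nu)/(3d)}T^{2/3}$ |
| $\nu>d$ | $\sqrt{NT}$ | $T^{2/3}$ |

For OPPA's choice $\nu=5/2$ and any $d\ge3$, a single trial per PC loses nothing in the minimax rate until $T\approx K^{1+5/d}$. Beyond that horizon it loses a factor $(T/K^{1+5/d})^{1/6}$.

**Early termination versus a second trial.** In the regime of Thm. 4.2, early termination saves a factor $(\log K)^{1/3}$, whatever the horizon. A second trial saves $\Phi_1/\Phi_2=(T/K^{1+2\alpha})^{2/21}$, up to $\sqrt{\log T}$. For long training runs, no termination rule can therefore replace a retrial. A fixed launch cost does not change this, because COHORT launches only $O(K)$ trials.

## 6 CONCLUSION

A cap of $\lceil\log_2(1+\nu/d)\rceil$ trials per PC preserves the worst-case Matérn exponent, and no smaller cap does. For a fixed number of PCs and a long enough horizon, a cap costs a polynomial factor. With one trial per PC and $\nu<d$, early termination recovers a factor $(\log K)^{1/3}$ of that cost.

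## REPRODUCIBILITY STATEMENT

The results are theoretical. Sec. 3 states the assumptions, and Secs. A–C give the proofs.

## A TECHNICAL PRIMER ON THE MATÉRN CLASS

We use one external fact (Wendland, 2005, Ch. 10). The squared Matérn-$\nu$ RKHS norm on $\mathbb R^d$ is equivalent to $\int|\hat f(\xi)|^2(1+|\xi|^2)^{\nu+d/2}d\xi$. In particular, $\|f\|_\infty\le C$.

Both lemmas below are standard. The first uses barycentric spanners (Awerbuch & Kleinberg, 2008), and the second uses bumps as in Scarlett et al. (2017).

**Lemma A.1.** *Anchors satisfying (1) exist, with $m=\binom{\lfloor\nu\rfloor+d}{d}$.*

*Proof.* Let $h=2^{-i}$ and $s=\lfloor\nu\rfloor$, and take a cube of side $h$ containing $A$. In the Fourier inversion formula for $f$, drop the frequencies $|\xi|>1/h$. Replace each remaining exponential by its degree-$s$ Taylor polynomial at the center of the cube. The resulting polynomial $p$ satisfies, on the cube,

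$$|f-p|\le C\!\int|\hat f(\xi)|\min\{1,(h|\xi|)^{s+1}\}\,d\xi\le C\Big(\int\frac{\min\{1,(h|\xi|)^{2s+2}\}}{|\xi|^{2\nu+d}}\,d\xi\Big)^{1/2}\le Ch^\nu.$$

The last integral converges because $0<\nu<s+1$.

Let $\phi(x)\in\mathbb R^m$ list the monomials of degree at most $s$. Choose $S\subset A$ so that $\phi(S)$ is a basis of the span of $\phi(A)$ with maximal volume. Cramer's rule gives $\phi(x)=\sum_z\lambda_z(x)\phi(z)$ with $|\lambda_z(x)|\le1$. These weights reproduce $p$ exactly, so the error in (1) is at most $(m+1)Ch^\nu$. □

**Lemma A.2.** *There is $c_0\in(0,1]$ such that for every $M\ge2$, some set $\mathcal P_M$ of $M$ PCs has the following property. For each $x\in\mathcal P_M$ and $0<H\le c_0M^{-\alpha}$, a function of norm at most $B$ equals $H$ at $x$ and vanishes on the rest of $\mathcal P_M$.*

*Proof.* Take $M$ points from the regular grid with $\lceil M^{1/d}\rceil$ points per side. They are at least $h=M^{-1/d}$ apart. Let $\psi$ be smooth and supported in the open unit ball, with $\psi(0)=1$. A change of variables in the Fourier norm gives $\|H\psi((\cdot-x)/h)\|\le CHh^{-\nu}$. □

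## B PROOF OF THE UPPER BOUNDS

We analyze COHORT as if all phases were completed and followed by a final run of $T$ steps. Gaps are nonnegative, so this only increases the regret.

Since $b_{k-1}=2b_k+a$, the index $n(j,k)$ increases strictly from $n(j,0)=j$ until it reaches $I$, and $n(j,r)=I$. The schedule therefore has the following property.

> (S) After the sweeps of phase $i$, the latest trial of each enrolled PC in $A_i$ belongs to a sweep $(j,k)$ with $n(j,k)\ge i$.

### B.1 Measurement Errors

A *slot* is a tuple $(j,k,Q,l)$ with $0\le j\le L$, $1\le k\le r$, $Q$ a level-$j$ cell and $1\le l\le m$. Attach an independent infinite noise sequence to each slot. It supplies the $k$-th trial of the $l$-th member of cohort $j$ in $Q$, if that trial occurs. Each slot is used at most once, so this construction gives the correct law.

The *error* $e$ of a slot is the supremum, over $q\ge q_{\min}$, of the absolute value of the mean of its first $q$ noise terms. Let $S_q$ be their sum. If $S_q\ge uq$ for some $q\ge q_{\min}$, then the martingale $\exp(uS_q-u^2q/2)$ reaches $\exp(u^2q_{\min}/2)$. Ville's inequality gives

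$$\mathbb P(e>u)\le2\exp(-q_{\min}u^2/2),\qquad \mathbb E\,e^2\le4/q_{\min}\le\eta_{j,k}^2.\tag{5}$$

Whether a trial of $x$ is completed or terminated, from then on

$$\theta\ge f(x)-e-3\eta.\tag{6}$$

For a level-$i$ cell $Q$, let $D_{i,Q}$ be the maximum of $\delta_i$ and the errors of all slots $(j,k,Q',l)$ with $j\le i$, $Q'\supseteq Q$ and $n(j,k)\ge i$. This family of slots is deterministic, which lets us reuse old measurements although anchors are chosen adaptively. By (S) and (1),

$$|\mu_i(x)-f(x)|\le\kappa D_{i,Q}\qquad\text{for }x\in A_i\cap Q.\tag{7}$$

**Lemma B.1.** *We have $\mathbb E D_{i,Q}^2\le C\delta_i^2$ and $\mathbb P(D_{i,Q}>\delta_i)\le C(\varepsilon/\delta_i)^4$.*

*Proof.* Consider a slot in the family, and put $n=n(j,k)$ and $\omega_j=\min\{j,L-j\}$. Then

$$w_{j,k}\,\delta_i^2/\eta_{j,k}^2=w_{j,k}4^{\nu(n-i)}\ge w_{j,k}+\nu(n-i)\ge\min\{1,\nu\}(1+I-i+\omega_j).$$

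For $u\ge1$, (3) and (5) now give

$$\mathbb P(e>u\delta_i)\le2\exp\big(-u^2-4\nu(I-i)-\omega_j\big).$$

The family has at most $mr$ slots for each $j$, and $\sum_j\exp(-\omega_j)\le4$. Hence $\mathbb P(D_{i,Q}>u\delta_i)\le C\exp(-u^2)(\varepsilon/\delta_i)^4$, which implies both claims. □

### B.2 Quality of the Incumbent

Let $G_i=(f^*-\theta_i)_+$. This sequence is nonincreasing.

**Lemma B.2.** *For $0\le i\le I$, $\mathbb E G_i\le C\delta_i$.*

*Proof.* For $i=0$, use (5), (6) and the boundedness of $f$. Now fix a maximizer $x^*$, let $Q_i$ be its level-$i$ cell, and write $D_i=D_{i,Q_i}$.

Suppose that $i<I$ and $x^*\in A_i$. By (7), the largest value of $\mu_i$ on $A_i\cap Q_i$ is at least $f^*-\kappa D_i$. There are two cases.

- If $A_{i+1}\cap Q_i$ is empty, the PC attaining that value failed (4). Thus $\theta_i\ge f^*-\kappa D_i$.
- Otherwise, pick by a fixed rule an anchor $z\in Q_i$ of phase $i+1$. It passed (4), so $f(z)\ge f^*-4\kappa D_i$. By (S), after the sweeps of phase $i+1$ it has a trial with $\eta\le\delta_i$. If $z$ was enrolled before that phase, the error of this trial is at most $D_i$. If not, the trial uses a fresh slot, whose error we call $e_i'$.

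Set $e_i'=0$ when it is not defined above. Since $z$ is chosen before its fresh slot is read, (5) gives $\mathbb E(e_i')^2\le\delta_i^2$. By (6),

$$G_{i+1}\le Y_i:=(4\kappa+4)D_i+e_i'\quad\text{on }\{x^*\in A_i\},\qquad \mathbb E Y_i^2\le C\delta_i^2.$$

Suppose instead that $x^*$ was discarded in a phase $l<i$. If $D_l=\delta_l$, then (7) shows that no prediction in $Q_l$ exceeds $\mu_l(x^*)+2\kappa\delta_l$. The failure of (4) then forces $\theta_l>\mu_l(x^*)+2\kappa\delta_l\ge f^*$, so $G_{i+1}=0$. If $D_l>\delta_l$, we use $G_{i+1}\le G_{l+1}\le Y_l$.

In every case,

$$G_{i+1}\le Y_i+\sum_{l<i}Y_l\,\mathbf 1[D_l>\delta_l].$$

By Cauchy–Schwarz and Lemma B.1, the sum has expectation at most $C\sum_{l\le I}\varepsilon^2/\delta_l\le C\varepsilon\le C\delta_{i+1}$. □

**Lemma B.3.** *The final incumbent $\hat x$ satisfies $\mathbb E\Delta(\hat x)\le C\varepsilon$.*

*Proof.* An incumbent exists because every member of cohort 0 is a pilot. For each slot, let $\zeta$ be the mean of its first $q_{\max}$ noise terms. The update rule gives

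$$\Delta(\hat x)\le G_I+\sum_{\rm slots}(\zeta-\eta)_+.$$

Write $n=n(j,k)$, so that $\eta=\varepsilon2^{\nu(I-n)}$. We have $q_{\max}^{-1/2}\le\eta$ and $q_{\max}\eta^2/2\ge4(\nu+d)(j+I-n)$. Therefore

$$\mathbb E(\zeta-\eta)_+\le q_{\max}^{-1/2}\exp(-q_{\max}\eta^2/2)\le\varepsilon\exp(-4dj).$$

Sum over the at most $mr2^{dj}$ slots of each cohort, and apply Lemma B.2. □

### B.3 Regret of the Trials

**Lemma B.4.** *Sweep $(j,k)$ has expected regret at most $C2^{dj}w_{j,k}\,\eta_{j,k-1}/\eta_{j,k}^2$.*

*Proof.* Sweep $(0,1)$ has at most $m$ trials of length $q_{\min}$, and $\eta_{0,0}=1$, so the claim holds for it. Any other sweep takes place in a phase $i+1$ with $\delta_i\le2^\nu\eta_{j,k-1}$. Let $X$ be the set of PCs it trials.

*Total gap.* Every $x\in X$ passed (4) in phase $i$. If $k=1$, then (7) gives $\Delta(x)\le G_i+3\kappa D_{i,Q}$, where $Q$ is the parent of the level-$j$ cell of $x$. If $k\ge2$, then $\Delta(x)\le G_i+2\kappa\delta_i+e$, where $e$ is the error of the previous slot of $x$. Sum these bounds over the at most $m2^{dj}$ possible positions in the cohort. By (5) and Lemmas B.1 and B.2,

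$$\mathbb E\sum_{x\in X}\Delta(x)\le C2^{dj}\delta_i.\tag{8}$$

Now condition on the history before the sweep, and let $\theta'$ be the value of $\theta$ after its pilots. Call $x$ *high* if $f(x)>\theta'+2\eta$.

*Pilots.* Their expected regret is $q_{\min}\sum_{x\in X}\Delta(x)$.

*Other PCs that are not high.* Such a trial continues past step $q\ge q_{\min}$ only if its noise mean is at least $\eta$. Its expected length is at most $q_{\min}+\sum_{q\ge1}\exp(-q\eta^2/2)\le2q_{\min}$.

*High PCs.* Call a PC *lucky* if it is a pilot and its final noise mean is nonnegative. Members of $X$ are independently lucky with probability $1/(2j+2)$, and a lucky $x$ ensures $\theta'\ge f(x)-\eta$. List $X$ by decreasing $f$. Every high PC precedes all lucky ones, so the expected number of high PCs is at most $2j+2$. Each has gap at most $G_i$ and runs for at most $(j+1)q_{\min}$ steps.

The conditional expected regret is thus at most

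$$q_{\min}\Big(3\sum_{x\in X}\Delta(x)+2(j+1)^2G_i\Big).$$

Conclude with (8), Lemma B.2 and $(j+1)^2\le C2^{dj}$. □

### B.4 Upper Bounds in Thms. 4.1 and 4.2

By (2), $\eta_{j,k}$ is within a factor $2^\nu$ of $\varepsilon(\delta_j/\varepsilon)^{b_k}$. Since $b_{k-1}-2b_k=a$, Lemmas B.3 and B.4 bound the expected regret by

$$C\big(T\varepsilon+\varepsilon^{-1-a}\,\Sigma\big),\qquad \Sigma=\sum_{j=0}^L2^{j(d-a\nu)}\max_{1\le k\le r}w_{j,k}.\tag{9}$$

Let $W=N^{(1-a\alpha)_+}$, so that $\Phi_r=T(W/T)^{1/(2+a)}$. Given $\Lambda\ge1$, choose the largest $I$ with $\delta_I\ge(W\Lambda/T)^{1/(2+a)}$. If $\Sigma\le CW\Lambda$, then (9) is at most

$$C\,\Phi_r\,\Lambda^{1/(2+a)}.\tag{10}$$

If no such $I\ge0$ exists, the trivial regret bound $CT$ already gives (10).

We have $I\le C\log T$ and $2^{dJ}\le2^dK$. If $N=T^{1/(1+2\alpha)}$, then $W\ge N^{1-a\alpha}$ implies $\varepsilon\ge N^{-\alpha}$, that is, $2^{dI}\le N$. Hence $2^{dL}\le2^dN$ in all cases. This bounds the number of trials by $CN$, and it gives $2^{j(d-a\nu)}\le CW$ for all $j\le L$.

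It remains to choose $\Lambda$, using $w_{j,k}\le1+2(I-j)$.

- The choice $\Lambda=\log^2T$ always works.
- If $a\alpha\ne1$, the powers in $\Sigma$ form a geometric series, so $\Lambda=\log T$ works.
- If also $r=1$, then $w_{j,1}=1+\min\{j,L-j\}$. This grows at most linearly in the distance from the dominant end of the series, so $\Lambda=1$ works.
- If $a\alpha<1$ and $T\le K^{1+2\alpha}$, then $\Sigma\le\sum_{j\le I}2^{j(d-a\nu)}(1+2(I-j))\le C2^{I(d-a\nu)}\le CW$, so $\Lambda=1$ works.

Since $\Lambda^{1/(2+a)}\le\sqrt\Lambda$, this proves the upper bounds in Thm. 4.1.

For $R_1^{\rm fix}$, run every trial for $q_{\max}$ steps. Lemmas B.1–B.3 and (8) are unchanged. By (8), the bound in Lemma B.4 grows by at most a factor $j+1\le C\log K$. Taking $a=1$ and $\Lambda=\log K$ in (10) gives the upper bound in Thm. 4.2. □

## C PROOF OF THE LOWER BOUNDS

Fix a policy on the set $\mathcal P_M$ of Lemma A.2. Draw in advance its random seed and a sequence of measurements for each PC. Let $\mathbb P_0$ be the law under $f=0$, and let $\mathbb P_x$ be the law under a bump of height $H$ at $x$.

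Suppose an event $F$ depends on the sequence at $x$ only through its first $\lfloor t\rfloor$ entries. The likelihood ratio of those entries has second moment at most $\exp(H^2t)$ in either direction. Cauchy–Schwarz gives

$$\mathbb P_0(F)^2\le\exp(H^2t)\,\mathbb P_x(F),\qquad \mathbb P_x(F)^2\le\exp(H^2t)\,\mathbb P_0(F).\tag{11}$$

### C.1 Lower Bound in Thm. 4.1

Let $r+2\le M\le N$, and put $\rho=T/M^{1+2\alpha}\ge1$ and $p=2^r/(2^{r+1}-1)$. Define the thresholds

$$t_k=M^{2\alpha}\rho^{\,2p(1-2^{-k})},\qquad k=0,\dots,r+1.$$

They are nondecreasing, with $t_{r+1}=T/M$ and $t_k/\sqrt{t_{k-1}}=M^\alpha\rho^p$.

For $1\le k\le r+1$, let $F_{x,k}$ be the event that, at some time, $x$ has received at most $t_{k-1}$ steps while the other PCs together have received at least $Mt_k/(2r+2)$.

**Lemma C.1.** *On every run of a policy with cap $r$, at least $M/(3r+3)$ of the events $F_{x,k}$ occur.*

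*Proof.* Let $s_k(x)$ be the number of steps in the first $k$ trials of $x$, counting missing trials as empty. The *type* of $x$ is the least $k\in\{1,\dots,r\}$ with $s_k(x)>t_k$, or $r+1$ if there is none. Some type $k$ is shared by $\ell\ge M/(r+1)>1$ PCs.

Suppose $k\le r$. Each of these PCs begins its $k$-th trial with at most $t_{k-1}$ steps and ends it with more than $t_k$. Order them by the time of that trial. When one of the last $\lfloor\ell/2\rfloor$ begins it, at least $\ell/2$ others already have more than $t_k$ steps each. So $F_{x,k}$ holds for these $\lfloor\ell/2\rfloor$ PCs.

Suppose $k=r+1$. At least $\ell-1$ of these PCs are not used in the final run. Each has at most $t_r\le T/2$ steps at time $T$, so $F_{x,r+1}$ holds for it.

In both cases, at least $\lfloor\ell/2\rfloor\ge\ell/3$ events occur. □

There are $M(r+1)$ events, so one of them has $\mathbb P_0(F_{x,k})\ge1/(3(r+1)^2)$. Place a bump of height $H=c_0/\sqrt{t_{k-1}}\le c_0M^{-\alpha}$ at this $x$. The event depends on at most the first $\lfloor t_{k-1}\rfloor$ measurements at $x$, so (11) gives $\mathbb P_x(F_{x,k})\ge c$.

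Each step away from $x$ costs $H$. The expected regret is therefore at least

$$c\,\frac{Mt_k}{\sqrt{t_{k-1}}}=c\,M^{1+\alpha}\rho^p=c\,T^pM^{\frac{2^r-1-\alpha}{2^{r+1}-1}}.$$

Take $M=\lfloor N\rfloor$ if $\alpha<2^r-1$, and $M=r+2$ otherwise. □

### C.2 Lower Bound in Thm. 4.2

The statement about $R_1$ is part of Thm. 4.1. That theorem also gives the lower bound on $R_1^{\rm fix}$ for bounded $K$, so assume $K\ge8^4$. Take $M=K$, and set

$$u=\big(K^{1-\alpha}\log K/T\big)^{1/3}\le K^{-\alpha},\qquad t=\frac{\log K}{2u^2}.$$

Then $K^{1-\alpha}t=Tu/2$ and $Kt\le T/2$. We show that the expected regret is at least $cTu$ for some admissible $f$.

Call a PC *long* if it receives a trial with announced length greater than $t$, and *short* otherwise. Whether $x$ is long is settled before any measurement at $x$ is seen. Its probability is thus the same under $\mathbb P_0$ and $\mathbb P_x$. This is where the absence of early termination is used.

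*Case 1: with $\mathbb P_0$-probability at least $1/2$, at least $K/2$ PCs are long.* On that event, at least $K/6$ PCs begin their trial only after $Kt/4$ steps have been spent elsewhere. So some $x$ receives none of the first $\lceil Kt/4\rceil$ steps with probability at least $1/12$. A bump of height $c_0K^{-\alpha}$ at $x$ leaves this probability unchanged. The expected regret is then at least $c_0K^{1-\alpha}t/48=c_0Tu/96$.

*Case 2: otherwise.* Now $K^{-1}\sum_x\mathbb P_0(x\text{ is short})\ge1/4$. Use bumps of height $H=c_0u$. Let $F_x$ be the event that $x$ is short and is chosen for the final run. These events are disjoint, and $\exp(H^2t)\le\sqrt K$. By (11) and Cauchy–Schwarz,

$$\frac1K\sum_x\mathbb P_x(F_x)\le K^{-3/4}\sum_x\sqrt{\mathbb P_0(F_x)}\le K^{-1/4}\le\frac18.$$

Hence some $x$ is short and not chosen with $\mathbb P_x$-probability at least $1/8$. On that event it receives at most $t\le T/2$ steps. The expected regret is therefore at least $c_0Tu/16$. □

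## D LIMITATIONS

Outside the two cases listed in Thm. 4.1, our bounds differ by a factor $\sqrt{\log T}$, or $\log T$ when $\nu=(2^r-1)d$.

The rates are worst-case over search spaces. For $\nu<(2^r-1)d$ the hard instances are grids of about $N$ points. For larger $\nu$ they have only $r+2$ points, and we do not determine the rate on dense grids.

The constants grow quickly with $d$. Like OPPA's theorem, our analysis assumes a fixed kernel and Gaussian noise, and it omits the memory constraint and the learned prior mean.
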